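Claude

*Autonomous unpublished manuscript*

UDC 519.853.62

# MATRIX-VECTOR COMPLEXITY IN PROBLEMS OF MINIMIZING THE SUM OF A QUADRATIC FORM AND A GENERALIZED LINEAR MODEL

We determine how many matrix-vector products a deterministic method needs to minimize, to high accuracy $\varepsilon$, a positive semidefinite quadratic form plus $m$ known convex losses of linear forms. For every prescribed set containing the nonzero eigenvalues, the answer is, up to absolute constants, $m$ plus the cost of solving **one** linear system to accuracy $\varepsilon^m$. In particular, if there are $r$ distinct nonzero eigenvalues, then $m+r$ products suffice, in place of the $mr$ products of block conjugate gradients.

## 1. Introduction

Regularized estimation often leads to minimizing a quadratic form $\frac12\langle x,Cx\rangle$ plus $m$ losses, each depending on one linear form $\langle a_k,x\rangle$. When $C$ is dense, multiplication by $C$ is the expensive operation. Gradient sliding [2, 3, 4] makes the number of these products independent of the losses. Dvinskikh, Omelchenko, Gasnikov and Tyurin [1] combined it with variance reduction and applied it to this problem. Their bound on the number of products depends on $C$ only through its largest eigenvalue.

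Much more is known for a purely quadratic objective. Its complexity is governed by polynomial approximation on the spectrum [5], and conjugate gradients (CG) terminate in $r$ steps if there are $r$ distinct eigenvalues. We ask **how much of this advantage remains after $m$ losses are added**.

The standard approach solves a linear system for each $a_k$, separately or by block CG [6], which multiplies the cost by $m$. The spectrum-aware methods for nonquadratic problems in [7, 8] and the lower bounds in [5, 9] do not address the dependence on $m$. We show that the true effect of $m$ losses is to raise the required accuracy to the power $m$. For an interval spectrum this is the same as multiplying the cost by $m$. For a clustered spectrum it can be much cheaper.

Section 2 gives the method and a matching lower bound. The method drives a linear system with $m$ inputs by a single input sequence, as in Heymann's lemma [10]. Recovering resolvent vectors from responses to exponential inputs is familiar from moment matching [11], and a related interpolation argument appears in the analysis of single-vector Krylov methods [12]. The lower bound uses the classical resisting oracle and difference chain [5, 13]. Its new ingredient is a determinant argument that works even though the method knows all the $a_k$. Section 3 evaluates the result for three kinds of spectra.

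## 2. Main results

Consider the problem from [1, Section 3]:
$$F(x)=\frac12\langle x,Cx\rangle+\frac1m\sum_{k=1}^m g_k(\langle a_k,x\rangle)\to\min_{x\in\mathbb R^n}.\tag{1}$$
The matrix $A=[a_1,\dots,a_m]^T$ and the convex functions $g_k:\mathbb R\to\mathbb R$ are known. The symmetric matrix $C$ is available only through products $x\mapsto Cx$. Its spectrum lies in $S\cup\{0\}$, where $S\subset(0,\infty)$ is a given nonempty compact set. Put $\lambda=\min S$, $L=\max S$ and $\kappa=L/\lambda$. Vector norms are Euclidean, matrix norms are spectral, and arithmetic is exact.

Assume that (1) has a minimizer with $\|x_*\|\le R$. Call $\hat x$ an *$\varepsilon$-solution* if $F(\hat x)-F(x_*)\le\varepsilon LR^2$. Let $T(S,m,\varepsilon)$ be the least $N$ for which some deterministic method finds an $\varepsilon$-solution of every such problem, in every dimension, with at most $N$ products. Sliding gives $T=O(\varepsilon^{-1/2})$.

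For $0<\delta<1$ put
$$Q(S,\delta)=\min\{\deg p:\ p(0)=1,\ |p|\le\delta\text{ on }S\}.$$
This is the usual bound on the number of CG steps for accuracy $\delta$. Taking powers of an optimal polynomial, and powers of $1-z/L$, gives
$$Q(S,\delta^j)\le jQ(S,\delta)\quad(j\in\mathbb N),\qquad Q(S,\delta)\le\lceil\kappa\ln(1/\delta)\rceil.\tag{2}$$

### The method

Let $\varepsilon\le1/50$. Dividing $F$ by $L$, assume that $L=1$. Let $U=[b_1,\dots,b_m]$ be an orthonormal basis of the span of the $a_k$. If the rank is smaller than $m$, replace $m$ by the rank, which only improves the bound; rank zero is trivial. The second term of (1) depends only on $U^Tx$.

Assign to $b_k$ the number $z_k=-\varepsilon-\varepsilon^3k/m$, and form one sequence
$$y_0=0,\qquad y_{j+1}=Cy_j+\sum_{k=1}^m z_k^{\,j}b_k.\tag{3}$$
The $N$ products $Cy_1,\dots,Cy_N$ determine $F$ on $\mathcal K=\operatorname{span}\{y_1,\dots,y_N\}$. The method returns
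$$\hat x=\arg\min_{x\in\mathcal K}\Big\{F(x)+\frac\varepsilon2\|x\|^2\Big\}.\tag{4}$$

Suppose that $N\ge m+Q(S,\varepsilon^{4m})$, and put $H=C+\varepsilon I$. We first show that $\mathcal K$ nearly contains all the columns of $H^{-1}U$.

Let $v_k=(C-z_kI)^{-1}b_k$. Induction in (3) gives $y_j=\sum_l(C^j-z_l^{\,j}I)v_l$. Therefore
$$\sum_{l=1}^m\big(P(z_l)I-P(C)\big)v_l\in\mathcal K\qquad\text{whenever }\deg P\le N.\tag{5}$$

Take $p(z)=\prod_i(1-\theta_iz)$ of degree $Q(S,\varepsilon^{4m})$ with $|p|\le\varepsilon^{4m}$ on $S$. Replacing $\theta_i\in\mathbb C$ by its projection onto $[0,\infty)$ does not increase $|1-\theta_iz|=z|z^{-1}-\theta_i|$ for $z>0$. So we may assume that all $\theta_i\ge0$, and then $p(z_k)\ge1$. Define
$$P_k(z)=\frac{z\,p(z)}{z_k\,p(z_k)}\prod_{l\ne k}\frac{z-z_l}{z_k-z_l}.$$
This polynomial has degree at most $N$. It equals $1$ at $z_k$ and vanishes at $0$ and at the other $z_l$.

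Since $(k-1)!\,(m-k)!\ge2^{1-m}(m-1)!\ge(m/2e)^{m-1}$, we have $\prod_{l\ne k}|z_k-z_l|\ge(\varepsilon^3/2e)^{m-1}$. Also $|z-z_l|\le2$ on $S$. Hence
$$\|P_k(C)\|\le\varepsilon^{4m-1}(4e/\varepsilon^3)^{m-1}=\varepsilon^3(4e\varepsilon)^{m-1}\le3^{1-m}\varepsilon^3.$$
By (5), the vectors $\tilde v_k=v_k-P_k(C)\sum_lv_l$ belong to $\mathcal K$. Let $V$ and $\tilde V$ be the matrices with columns $v_k$ and $\tilde v_k$. Since $\|v_l\|\le1/\varepsilon$,
$$\|\tilde V-V\|\le m^{3/2}3^{1-m}\varepsilon^2\le\varepsilon^2.$$
With $D=\operatorname{diag}(\varepsilon^3k/m)$, we have $V=\sum_{j\ge0}(-1)^jH^{-j-1}UD^j$. Consequently
$$\tilde V=H^{-1}U+E,\qquad\|E\|\le\frac{\varepsilon}{1-\varepsilon^2}+\varepsilon^2\le\frac{\sqrt\varepsilon}{6}.\tag{6}$$

Next we find a point of $\mathcal K$ with exactly the same losses as $x_*$. Since $U^TH^{-1}U\succeq I/2$ and $\|E\|\le1/4$, the system $U^T\tilde Vw=U^Tx_*$ has a solution with $\|w\|\le4R$. Put $x'=\tilde Vw\in\mathcal K$.

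In the inner product $\langle x,Hy\rangle$, the orthogonal complement of the range of $H^{-1}U$ is $\ker U^T$. Thus $x'$ and $x_*$ have the same projection onto this range. By (6), the distance from $x'$ to the range is at most $\|Ew\|_H$. Therefore
$$\|x'\|_H^2\le\|x_*\|_H^2+\|Ew\|_H^2\le\|x_*\|_H^2+2\cdot\frac{\varepsilon}{36}\cdot16R^2\le\|x_*\|_H^2+\varepsilon R^2.$$
It follows that $F(\hat x)\le F(x')+\frac\varepsilon2\|x'\|^2\le F(x_*)+\varepsilon R^2$. This proves

**Theorem 1.** *Let $\varepsilon\le1/50$. Method (3), (4) finds an $\varepsilon$-solution of (1) with*
$$N=m+Q(S,\varepsilon^{4m})$$
*products, and with any larger $N$. In particular, $m+r$ products suffice if $C$ has at most $r$ distinct nonzero eigenvalues.*

Note that the sequence (3) uses no information about $S$ except $L$. It also does not use the losses, so the same products serve all choices of $g_1,\dots,g_m$.

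Note also that the quadratic part of (4) is explicit and can be treated as a composite term. If each $g_k(\langle a_k,\cdot\rangle)$ has an $L_g$-Lipschitz gradient, accelerated variance reduction [14] solves (4) approximately with $\tilde O\big(m+\sqrt{mL_g/(\varepsilon L)}\big)$ evaluations of the $g_k'$. So the bound of [1] on these evaluations is retained.

### The lower bound

We show that even a method that adapts its queries to the losses cannot do better. The oracle will repeatedly add vectors to the kernel of $C$ without contradicting its earlier answers. A determinant will bound how often the method can force it to do so.

Fix distinct nodes $\lambda_1,\dots,\lambda_r\in S$ and an integer $t\ge1$. Put $\lambda_0=0$ and $K=\lfloor(m-1)/3\rfloor$. A vector polynomial $c\in\mathbb R[z]^m$ with components $c^{(k)}$ will represent the vector $\sum_kc^{(k)}(C)a_k$. The knowledge of the method is then described by spaces
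$$\mathcal V_0=\mathbb R^m,\qquad\mathcal V_s=\mathcal V_{s-1}+\operatorname{span}\{zc_s\},\quad c_s\in\mathcal V_{s-1},\quad s=1,\dots,t.\tag{7}$$
Let $\mathcal X_s$ be the span of the matrix polynomials $c\tilde c^{\,T}+\tilde cc^T$ with $c,\tilde c\in\mathcal V_s$. For $X\in\mathcal X_s$ put $|X|=\max_{1\le j\le r}\|X(\lambda_j)\|$.

**Step 1. Degrees of minors.** For every $X\in\mathcal X_s$ and every constant $m\times k$ matrix $P$,
$$\deg\det\big(P^TX(z)P\big)\le2s.\tag{8}$$

To see this, let $\Gamma=[zc_1,\dots,zc_s]$. By (7), $\Gamma=z(\Gamma_0+\Gamma Z)$, where $\Gamma_0$ is constant and $Z$ is constant and strictly upper triangular. Hence $\Gamma=z\Gamma_0(I-zZ)^{-1}$ and $\det(I-zZ)=1$. For constant matrices $R_0,R_1$ with $k$ columns, the Schur complement formula gives
$$\det\big(P^T(R_0+\Gamma R_1)\big)=\det\begin{pmatrix}I-zZ&-R_1\\ zP^T\Gamma_0&P^TR_0\end{pmatrix}.$$
On the right, $z$ occurs linearly and only in the first $s$ columns. So every $k\times k$ minor of $P^T[I\ \ \Gamma]$ has degree at most $s$. We have $X=[I\ \ \Gamma]\,\Sigma\,[I\ \ \Gamma]^T$ with $\Sigma$ constant, so the Cauchy–Binet formula yields (8).

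**Step 2. Free subspaces.** Call a subspace $M\subset\mathbb R^m$ *$B$-free at time $s$* if
$$|a^TX(0)a|\le B\|a\|^2|X|\qquad\text{for all }a\in M,\ X\in\mathcal X_s.$$
Consider two cases:

- (i) $t\le K$, $r=1$ and $B=1$;
- (ii) $Q(\{\lambda_1,\dots,\lambda_r\},\vartheta^{-m/3})>2t$ for some $\vartheta>1$, and $B=2m^2\vartheta^2$.

In each case, for any sequence (7), we construct subspaces $M_0=\mathbb R^m,M_1,\dots,M_t$ with three properties:

- $M_s$ depends only on $\mathcal V_0,\dots,\mathcal V_s$;
- $M_s$ is $B$-free at time $s$ and has codimension at most $K$;
- $M_s\ne M_{s-1}$ for at most $K$ values of $s$.

The space $M_0$ is $B$-free at time $0$ because $\mathcal X_0$ consists of constant matrices.

In case (i), let $M_s$ be the orthogonal complement of $\{c(0)-c(\lambda_1):c\in\mathcal V_s\}$. Its codimension is at most $s\le K$, and $a^TX(0)a=a^TX(\lambda_1)a$ for $a\in M_s$ and $X\in\mathcal X_s$. All three properties follow.

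In case (ii), maintain a polynomial $Y\in\mathcal X_s$, initially zero. Let $G$ be the span of the eigenvectors of $Y(0)$ whose eigenvalues have modulus at least $1$. Let $d(Y)$ be the product of these moduli, with the empty product equal to $1$. Equivalently, $d(Y)$ is the largest modulus of the determinant of a compression of $Y(0)$ to a subspace.

Suppose that $G^\perp$ is not $B$-free at the current time $s$. After scaling, there are a unit vector $a\perp G$ and $X\in\mathcal X_s$ with
$$a^TX(0)a=2m\vartheta,\qquad|X|\le\frac1{m\vartheta}.$$
Let $h_1(\xi)$ and $h_2(\xi)$ be the determinants of the compressions of $Y(0)+\xi X(0)$ to $G$ and to $G\oplus\mathbb Ra$. At $\xi=0$ the second compression is block diagonal, so
$$h_2'(0)=\big(a^TY(0)a\big)h_1'(0)+2m\vartheta\,h_1(0).$$
Here $|a^TY(0)a|\le1$ and $|h_1(0)|=d(Y)$. Hence $|h_i'(0)|\ge m\vartheta\,d(Y)$ for $i=1$ or $i=2$.

Bernstein's inequality states that $|h'(0)|\le m\max_{[-1,1]}|h|$ for every polynomial $h$ of degree at most $m$. Thus some $\xi\in[-1,1]$ satisfies $d(Y+\xi X)\ge\vartheta\,d(Y)$. Replace $Y$ by $Y+\xi X$. Repeat such updates until $G^\perp$ is $B$-free, and then set $M_s=G^\perp$.

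Suppose that $\ell\le m$ updates have been made in total. Then $|Y|\le1/\vartheta$. By (8), the determinant of the compression of $Y(z)$ to $G$ has degree at most $2t$. Its modulus is $d(Y)$ at zero and at most $\vartheta^{-\dim G}$ at $\lambda_1,\dots,\lambda_r$. Assumption (ii) therefore gives
$$\vartheta^{\ell}\le d(Y)<\vartheta^{m/3-\dim G}.$$
So $\ell+\dim G\le K$. Since $K+1\le m$, update number $K+1$ never occurs. This proves the three properties.

**Step 3. An invisible change of weights.** For symmetric $m\times m$ matrices $W_0,\dots,W_r$ define
$$\langle c,\tilde c\rangle_W=\sum_{j=0}^rc(\lambda_j)^TW_j\,\tilde c(\lambda_j).$$
Let $a\in M_s$. Since $M_s$ is $B$-free, the linear functional
$$(X(\lambda_1),\dots,X(\lambda_r))\mapsto-a^TX(0)a,\qquad X\in\mathcal X_s,$$
is well defined and has norm at most $B\|a\|^2$ with respect to $|X|$. By the Hahn–Banach theorem it can be written as $\sum_{j\ge1}\operatorname{tr}(\Delta_jX(\lambda_j))$, where the $\Delta_j$ are symmetric and $\|\Delta_j\|\le B\|a\|^2$. Hence the change
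$$W_0\to W_0+aa^T,\qquad W_j\to W_j+\Delta_j\quad(j\ge1)\tag{9}$$
preserves $\langle\cdot,\cdot\rangle_W$ on $\mathcal V_s$.

**Step 4. The resisting oracle.** Take a deterministic method that makes $N$ products, and put $t=N+1$. Denote its queries by $x_1,\dots,x_N$, and treat its output $x_t$ as one more query. Assume (i) or (ii). Set
$$\Lambda=2mBr,\qquad n=m(r+1)+t,\qquad A=\sqrt\Lambda\,[I_m\ \ 0],\qquad R=\sqrt m.$$
Let $u_1$ be the first coordinate vector of $\mathbb R^m$. Give the method the following problem of the form (1):
$$F(x)=\frac12\langle x,Cx\rangle+\frac{\lambda}{2\Lambda}\|Ax-u_1\|^2.\tag{10}$$

The oracle maintains three objects:

- weights $W$, initially $W_0=0$ and $W_j=2mB\,I$ for $j\ge1$;
- orthonormal vectors $u_1,\dots,u_q$ with $u_q\in M_s$, initially with $q=1$;
- a linear map $J:\mathcal V_s\to\mathbb R^n$ with $\langle Jc,J\tilde c\rangle=\langle c,\tilde c\rangle_W$, initially $Jc=A^Tc$.

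It answers the query $x_s$ as follows.

1. Write $x_s=Jc_s+\zeta_s$ with $c_s\in\mathcal V_{s-1}$ and $\zeta_s\perp J\mathcal V_{s-1}$. This defines $\mathcal V_s$ and $M_s$.
2. If $M_s\ne M_{s-1}$, choose a unit vector $u_{q+1}\in M_{s-1}\cap M_s$ orthogonal to $u_1,\dots,u_q$. Apply (9) for time $s-1$ with $a=u_q-u_{q+1}$, and increase $q$ by one.
3. Extend $J$ isometrically to $\mathcal V_s$, keeping its image orthogonal to $\zeta_1,\dots,\zeta_s$. Return $J(zc_s)$.

The choice in item 2 is possible because it imposes at most $2K+q\le3K<m$ linear conditions. Including one further change below, (9) is applied at most $K+1\le m$ times, each time with $\|\Delta_j\|\le2B$. So all the weights remain positive semidefinite. The extension in item 3 exists because (9) preserves the form on $\mathcal V_{s-1}$, and the form has rank at most $m(r+1)=n-t$.

After all $t$ queries we have $q\le m$ and
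$$W_0=\sum_{i<q}(u_i-u_{i+1})(u_i-u_{i+1})^T.$$
Let $W'$ be obtained from $W$ by one more change (9), for time $t$ with $a=u_q$.

For each of $W$ and $W'$, extend $J$ isometrically to all of $\mathbb R[z]^m$, keeping its image orthogonal to every $\zeta_s$. Define an operator by $Jc\mapsto J(zc)$ on the image of $J$ and by zero on its orthogonal complement. It is well defined, since multiplication by $z$ preserves the null space of the form. It is symmetric, and $z\prod_{j\ge1}(z-\lambda_j)$ annihilates it.

This gives matrices $C$ and $C'$ with spectra in $S\cup\{0\}$. Both agree with all the answers. In particular $Cx_t=C'x_t$, so the objective (10) has the same value at $x_t$ for both.

*For $C$, the objective is bounded away from zero.* Let $u=u_1+\dots+u_q$, so that $W_0u=0$. If $J(zc)=0$, then $W_jc(\lambda_j)=0$ for all $j\ge1$, and hence $\langle u,c\rangle_W=0$. Thus $A^Tu=Ju$ is orthogonal to $\ker C$. Its squared norm is $q\Lambda$. With $\sigma=\langle u,Ax\rangle$ we obtain, for every $x$,
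$$F(x)\ge\frac{\lambda}{2q\Lambda}\big(\sigma^2+(\sigma-1)^2\big)\ge\frac{\lambda}{4m\Lambda}.$$

*For $C'$, the minimum is zero and is attained within radius $R$.* Choose $c$ with $c(\lambda_j)=0$ for $j\ge1$ and $c(0)=\sum_{i\le q}(q+1-i)u_i$. Put $x_*=Jc$, using the extension for $W'$. Then
$$C'x_*=0,\qquad Ax_*=W_0'c(0)=u_1,\qquad\|x_*\|^2=c(0)^TW_0'c(0)=q\le R^2.$$

Consequently, on the admissible problem with matrix $C'$, the error of the method is at least
$$\frac{\lambda}{4m\Lambda}=\frac{LR^2}{8\kappa m^3Br}.\tag{11}$$

**Step 5. Choice of parameters.** Let $\varepsilon\le(2\kappa m)^{-8}$, and suppose that the method always returns an $\varepsilon$-solution.

If $t\le K$, then case (i) applies and (11) exceeds $\varepsilon LR^2$. Hence $t\ge K+1\ge m/3$.

Now put $\vartheta=\varepsilon^{-1/12}$, so that $\vartheta^{-m/3}=\varepsilon^{m/36}$. Suppose that $2t<Q(S,\varepsilon^{m/36})$. Then $S$ has more than $2t$ points. The polynomials of degree at most $2t$ with $p(0)=1$ form an affine space of dimension $2t$. In this space, the closed convex sets $\{p:|p(z)|\le\varepsilon^{m/36}\}$, $z\in S$, have empty intersection, and any $2t$ of them have compact intersection.

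By Helly's theorem, some $r\le2t+1$ of these sets already have empty intersection. The corresponding nodes satisfy (ii). By (2), $r\le Q(S,\vartheta^{-m/3})\le\kappa m\vartheta$. So (11) is at least
$$\frac{LR^2}{16\kappa^2m^6\vartheta^3}=\frac{\varepsilon^{1/4}LR^2}{16\kappa^2m^6}>\varepsilon LR^2,$$
a contradiction. Hence $2t\ge Q(S,\varepsilon^{m/36})$. Together with Theorem 1 and (2), this proves

**Theorem 2.** *For every nonempty compact $S\subset(0,\infty)$, every $m\ge1$ and every $\varepsilon\le(2\kappa m)^{-8}$,*
$$\max\Big\{\frac m3,\ \frac12Q(S,\varepsilon^{m/36})\Big\}-1\ \le\ T(S,m,\varepsilon)\ \le\ m+Q(S,\varepsilon^{4m}).$$
*Consequently,*
$$\frac1{75}\big(m+Q(S,\varepsilon^m)\big)\ \le\ T(S,m,\varepsilon)+1\ \le\ 4\big(m+Q(S,\varepsilon^m)\big).$$

Note that the hard problem (10) has squared losses, and each $a_k$ has a single nonzero entry. So in this range of accuracy, arbitrary nonsmooth losses require no more products than least squares, up to a constant factor.

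Some restriction on $\varepsilon$ is necessary, since sliding gives $T=O(\varepsilon^{-1/2})$ for every $m$. The exponent $8$ has not been optimized. Theorem 2 makes no claim about coarser accuracies or about randomized methods.

## 3. Application

We compare method (3), (4) with sliding and with solving the $m$ systems $(C+\varepsilon LI)x=b_k$ by CG or block CG. The standard guarantee for the latter approach is $O(mQ(S,\varepsilon))$ products. By (2), the bound of Theorem 1 never exceeds it by more than a constant factor. Below, $\varepsilon$ is as in Theorem 2, and $\asymp$ means equality up to absolute constants.

**Finitely many eigenvalues.** Let $|S|=r$. This covers, for example, a sum of $r$ commuting orthogonal projectors. Then $Q(S,\delta)\le r$, with equality for all sufficiently small $\delta$. Hence $T\le m+r$, and $T+1\asymp m+r$ for sufficiently small $\varepsilon$. When $m$ and $r$ are comparable, this is a quadratic improvement over $mr$.

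**An interval.** Let $S=[\lambda,L]$ with $\kappa\ge2$. Chebyshev polynomials give $Q(S,\delta)\asymp\sqrt\kappa\ln(1/\delta)$ for $\delta\le1/2$. Hence
$$T+1\asymp m\sqrt\kappa\,\ln(1/\varepsilon).$$
Here solving $m$ separate systems is optimal, including the logarithmic factor.

**Clusters.** Let $p$ be a polynomial of degree $r$ with $p(0)=1$ and $r$ simple positive zeros. Take $\delta\le1/2$ so small that $S=\{z\in\mathbb R:|p(z)|\le\delta\}$ consists of $r$ disjoint intervals.

If $\mathcal T_j$ is the Chebyshev polynomial of degree $j$, then $\mathcal T_j(p/\delta)$ takes the values $\pm1$ alternately at $jr+1$ points of $S$. By the alternation theorem, the best accuracy in degree $jr$ is $1/\mathcal T_j(1/\delta)$. This number equals $\delta$ for $j=1$ and always lies between $(\delta/2)^j$ and $\delta^j$. Therefore $Q(S,\eta)\asymp r\ln(1/\eta)/\ln(1/\delta)$ for $\eta<\delta$. For $\delta=\varepsilon^b$ with $1\le b<m$, Theorem 2 gives
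$$T+1\asymp m+\frac{mr}{b}.$$
Thus the complexity passes from $mr$ to $m+r$ as the clusters shrink.

| Algorithm | General $S$ | $r$ points | $r$ clusters, $\delta=\varepsilon^b$ | Reference |
|---|---|---|---|---|
| Sliding | $O(\varepsilon^{-1/2})$ | $O(\varepsilon^{-1/2})$ | $O(\varepsilon^{-1/2})$ | [1, 2] |
| CG for $m$ systems | $O(mQ(S,\varepsilon))$ | $O(mr)$ | $O(mr)$ | [6] |
| Method (3), (4) | $O(m+Q(S,\varepsilon^m))$ | $m+r$ | $O(m+mr/b)$ | this paper |

*Table 1. Numbers of products with $C$.*

Table 1 counts exact products. Method (3), (4) separates very close numbers $z_k$, and no stability in fixed precision is claimed for it. The cluster example shows that sensitivity to the cluster width belongs to the problem itself. When $r\asymp m$ is large, no deterministic method reaches $O(m+r)$ products on this family unless $\delta\le\varepsilon^{\Omega(m)}$.
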